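# Weighted Capacity: An Optimal Error Bound for World Models Learned from Logged Trajectories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender that plans inside a learned customer simulator needs a bound on the simulator's error under a policy that did not produce the logs. The error bound of Pseudo Dyna-Q, like other uniform bounds for importance weighting, combines a moment of the weights with a capacity of the model class. These summaries lose information, and the resulting bounds can be vacuous on problems that are as easy as on-policy estimation.

We determine the best possible uniform bound, up to an absolute constant, for every bounded loss class, policy pair, horizon, discount factor and sample size, at every failure probability up to 1/100. The bound is a weighted Rademacher complexity, evaluated at the quantiles of the total discounted importance weight of a session, plus a confidence term. An estimator with no tuning parameter attains it. The matching lower bound holds for each given process of importance weights and against all procedures. As consequences, $n$ logged sessions at average $\chi^2$-divergence $V-1$ are in the worst case worth $n/V$ on-policy sessions for every class, and a log that is better for evaluating one model is better for evaluating any class of models.

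## CCS CONCEPTS

• **Theory of computation** → **Sample complexity and generalization bounds**; *Reinforcement learning*; • **Information systems** → *Recommender systems*.

## KEYWORDS

World Model, Importance Sampling, Uniform Error Bounds, Minimax Optimality, Offline Reinforcement Learning

## 1 INTRODUCTION

Model-based offline recommendation fits a simulator of the customer, called a world model, to logged sessions and then improves a policy against it. The model has to be accurate under the new policy, while the data come from the old one. Pseudo Dyna-Q (PDQ), due to Zou et al. [23], handles this mismatch with clipped importance weights. Its main theorem bounds the error of all candidate models simultaneously, in terms of the clipped empirical error, a discounted $\chi^2$-divergence between the policies, and a capacity of the model class.

Earlier work on such guarantees falls into two groups. Uniform bounds [7, 8, 10, 20] cover a class of functions, but describe the weights by moments and the class by a covering number or a dimension. Since the $\chi^2$-divergence can grow exponentially along a session, they may say nothing about long sessions. Sharper results use the whole distribution of the weights [3, 6, 16], but concern a single integral and a single sampling step. To our knowledge, the optimal uniform bound for an arbitrary class was not known even for sessions of one step.

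The difficulty is that weights of different sizes interact with different scales of the class. Treating each size separately loses a logarithm. Sessions add a second problem: the estimator sees the weight of a completed session, whereas a hard environment has to produce its feedback before that weight is known. We resolve both problems with one comparison inequality for weighted Rademacher averages.

The contributions of this paper are the following:

- We give a data-dependent error bound and prove that its width is optimal up to an absolute constant, for every loss class and every process of importance weights (Theorem 3.1). No entropy condition or higher moment of the weights is assumed.
- We derive the optimal divergence-based bound for every class, which corrects and strengthens the theorem of [23]. We also show that comparing two logs on all classes reduces to comparing them on one model.
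- We show that the new ingredients are needed. Every fixed clipping level can lose a polynomial factor, and two classes with the same on-policy error rates can have different off-policy error rates.

## 2 PRELIMINARIES

**Logged sessions.** A session has steps $t=0,\dots,T-1$. As in [23], the state $s_t$ is the whole history, an item $i_t$ is recommended, and the customer responds. We observe $n$ independent sessions from a known logging policy $\pi_b$. The target policy $\pi$ is fixed, and $\pi(\cdot|s)$ is absolutely continuous with respect to $\pi_b(\cdot|s)$. Unmarked expectations are under $\pi_b$. For $\gamma\in(0,1]$, put

$$\omega_t=\prod_{j=0}^t\frac{\pi(i_j|s_j)}{\pi_b(i_j|s_j)},\qquad H=\sum_{t<T}\gamma^t,\qquad p_t=\frac{\gamma^t}{H}.$$

The process $(\omega_t)$ is a nonnegative martingale with mean one. Since states are histories, $\omega_t$ is also the ratio of the state-action distributions at step $t$. The divergence of [23] and its normalized form are therefore

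$$D_f=\sum_t\gamma^t(\mathbb E\omega_t^2-1),\qquad V=1+\frac{D_f}{H}=\sum_tp_t\,\mathbb E\omega_t^2 .$$

**World model error.** Each step produces a *record* $z_t\in\mathcal Z$, consisting of the features and feedback on which a model is scored. Model $\theta\in\Theta$ has loss $\Delta_\theta(z)\in[-1,0]$, and we write $g_\theta=-\Delta_\theta$. The error and the clipped estimate of [23] are

$$\ell(\theta)=\mathbb E\sum_t\gamma^t\omega_t\Delta_\theta(z_t),\qquad 
\hat\ell^c(\theta)=\frac1n\sum_{k=1}^n\sum_t\gamma^t\min\{\omega_t^{(k)},c\}\,\Delta_\theta(z_t^{(k)}).$$

Theorem 3.1 of [23] asserts that, with probability at least $1-\zeta$, for all $\theta$,

$$\ell(\theta)\le\hat\ell^c(\theta)+\sqrt{\frac{18((1-\gamma)D_f+1)\mathcal Q}{nT}}+\frac{45c\,\mathcal Q}{n-1},\tag{1}$$

where $\mathcal Q$ is a capacity term. Section 5.1 shows that the factor $1/T$ cannot be kept.

We take $\Theta$ countable to avoid measurability questions. In lower bounds the class is *normalized*, meaning $\sup_{\theta,z,z'}|g_\theta(z)-g_\theta(z')|=1$. Any class with a nonconstant member is normalized by subtracting $\inf g_\theta$ from each $g_\theta$ and rescaling. Throughout,

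$$0<\zeta\le1/100,\qquad L=\lceil\log(30/\zeta)\rceil\ge9 .$$

The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

**The best possible bound.** Fix the customer dynamics and both policies. Give each session an independent, observed tag $J$, uniform on $[0,1]^2$, which acts as a customer identifier. A *labelling* is a sequence of measurable maps that generates the records as $z_t=\varphi_t(J,s_t,i_t)$. Neither tags nor labels influence the policies or the dynamics, so all labellings have the same weight process $(\omega_t)$.

Consider procedures that know everything except the labelling and see the $n$ logged sessions with their records. The *optimal width* $w^*$ is the infimum of all $w$ for which some procedure outputs numbers $B(\theta)$ satisfying

$$\Pr\big[\ell(\theta)\le B(\theta)\le\ell(\theta)+Hw\ \text{ for all }\theta\big]\ge1-\zeta\tag{2}$$

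under every labelling. This benchmark applies to every bound that, like (1), makes no assumption on how records are generated. It does not limit methods that exploit further structure, such as a small Markov state [14].

## 3 WORLD MODEL ERROR VIA WEIGHTED CAPACITY

### 3.1 The Error Function

We clip each session once, according to its *total weight*

$$W=\sum_tp_t\omega_t .$$

It satisfies $\mathbb EW=1$ and, by Jensen's inequality, $\mathbb EW^2\le V$. Suppose $n\ge L$. Sort the observed total weights as $W_{(1)}\ge\dots\ge W_{(n)}$ and set $\hat c=W_{(L)}$. Define

$$\tilde\ell(\theta)=\frac1n\sum_{k=1}^n\min\Big\{1,\frac{\hat c}{W^{(k)}}\Big\}\sum_t\gamma^t\omega_t^{(k)}\Delta_\theta(z_t^{(k)}),
\qquad \hat a_j=\frac{\min\{W_{(j)},\hat c\}}n,\tag{3}$$

where sessions with $W=0$ contribute zero.

The vector $\hat a$ has a population counterpart. Let $q$ be the nonincreasing quantile function of $W$, so that $q(U)$ has the law of $W$ for $U$ uniform on $(0,1)$. Set $q(u)=0$ for $u\ge1$. The *coverage vector* $a$ has entries

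$$a_k=\int_{(k-1)/n}^{k/n}q(u)\,du .$$

Thus $\|a\|_1=1$ and $\|a\|_2^2\le\mathbb EW^2/n\le V/n$.

### 3.2 The Error Bound and Its Optimality

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. The *weighted capacity* of the class at a finitely supported vector $x$ is

$$\Psi(x)=\sup_{z_k,z_k'\in\mathcal Z}\ \mathbb E\sup_\theta\Big|\sum_k\varepsilon_kx_k\big(g_\theta(z_k)-g_\theta(z_k')\big)\Big| .\tag{4}$$

For $m$ equal weights, $R_m=\Psi(\mathbf 1_m/m)$ is the usual worst-case Rademacher complexity in centered form. We also use the $K$-functional between $\ell_1$ and $\ell_2$,

$$K_x(d)=\inf\big\{\|x'\|_1+\sqrt d\,\|x''\|_2:\ x=x'+x''\big\},\qquad d>0 .\tag{5}$$

For integer $d$, Lemma A.1 identifies $K_a(d)$ with the best trade-off between clipping bias and standard deviation:

$$K_a(d)\asymp\inf_{c\ge0}\Big\{\mathbb E(W-c)_++\sqrt{d\,\mathbb E\min\{W,c\}^2/n}\Big\}.$$

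The main result follows. Proofs of all numbered statements are in the Appendix.

**Theorem 3.1.** *Let $\mathcal E=\Psi(a)+K_a(L)$.*

*(i) Let $n\ge L$, and define*

$$\mathcal B(\theta)=\tilde\ell(\theta)+H\big(6\Psi(\hat a)+43\sqrt L\,\|\hat a\|_2\big).\tag{6}$$

*In every environment, with probability at least $1-\zeta$, for all $\theta$,*

$$\ell(\theta)\le\mathcal B(\theta)\le\ell(\theta)+CH\mathcal E
\qquad\text{and}\qquad|\tilde\ell(\theta)-\ell(\theta)|\le CH\mathcal E .$$

*(ii) For every normalized class, every choice of dynamics and policies, and all $\gamma,T,n$, we have $w^*\ge\mathcal E/C$.*

*Consequently $w^*\asymp\mathcal E$.*

When $n<L$ we have $K_a(L)=1$, so the trivial bound $B=0$ gives the last assertion. The bound (6) requires no knowledge of $D_f$ or of the law of $W$, and it remains valid if $\Psi(\hat a)$ is replaced by an upper estimate. For a policy selected from a countable family after seeing the data, one applies (i) with failure probabilities $\zeta_\pi$ that sum to $\zeta$.

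Part (ii) needs a hard labelling for the given weight process. We construct it from stopping times, and its difficulty is measured by $\Psi(b)$ for a vector $b$ different from $a$. We can compare the two vectors through their $K$-functionals. The next lemma shows that this suffices, whatever the class.

**Lemma 3.2.** *If $K_x(d)\le K_y(d)$ for all integers $d\ge1$, then $\Psi(x)\le7\Psi(y)$ for every loss class.*

## 4 INSTANTIATIONS OF THE ERROR BOUND

### 4.1 The Divergence Bound

We first return to the estimator and the divergence of [23].

**Corollary 4.1.** *(a) Let $c\ge1$ and $V_c=\min\{V,c\}\le n$. With probability at least $1-\zeta$, for all $\theta$,*

$$\ell(\theta)\le\hat\ell^c(\theta)+H\left(56R_{\lfloor n/V_c\rfloor}+3\sqrt{\frac{V_c\log(1/\zeta)}n}+\frac{4c\log(1/\zeta)}{3n}\right).\tag{7}$$

*(b) Fix a normalized class, $\gamma$, $T$ and $V\in[1,n]$. Over all dynamics and policies with this value of $V$,*

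$$\sup w^*\asymp R_{\lfloor n/V\rfloor}+\min\big\{1,\sqrt{VL/n}\big\}.$$

Thus $n/V$ is the worst-case effective sample size for every class, with no logarithmic loss.

To compare with (1), suppose that the class has an $\ell_\infty$-cover of radius $1/n$ and size $\mathcal N$ on any $2n$ records, and put $\mathcal Q=\log(2\mathcal N/\zeta)$. The maximal inequality for finite classes gives $R_m\le2/n+\sqrt{2\log(2\mathcal N)/m}$ for $m\le n$. The slack in (7) is then at most $CH(\sqrt{V\mathcal Q/n}+c\log(1/\zeta)/n)$. This is (1) with the horizon dependence corrected and the capacity removed from the clipping term.

### 4.2 The Comparison of Logs

Two logs may differ in their dynamics, policies, horizon, discount factor and size.

**Corollary 4.2.** *Suppose that, for a normalized class consisting of one model, the optimal widths of two logs satisfy $w_1^*\le\lambda w_2^*$ for all $\zeta\le1/100$. Then $w_1^*\le C\lambda w_2^*$ for every normalized class and all $\zeta\le1/100$.*

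### 4.3 Explicit Rates

The weighted capacity can be estimated from on-policy complexities.

**Corollary 4.3.** *For every class,*

$$\frac17\max_{k\le n}K_a(k)R_k\ \le\ \Psi(a)\ \le\sum_{k\in\{1,2,4,\dots\},\,k\le n}K_a(k)R_k .\tag{8}$$

*For a normalized binary class of VC dimension $d_0$, we have $w^*\asymp K_a(d_0+L)$.*

As an example, consider the *long-session instance*. The logging policy is uniform over $M\ge2$ items and the target policy is deterministic. The discount is $\gamma=M^{-\beta}$ with $0<\beta<1/2$, and $2M\le n\le M^T$. In statements about this instance, constants may depend on $M$, the exponents, and the constants in the hypothesis on $R_m$.

**Corollary 4.4.** *In the long-session instance, $V\asymp M^{(1-\beta)T}$. If the class is normalized, $R_m\asymp m^{-\alpha}$ with $\alpha\ne\beta$, and $L\le n$, then*

$$w^*\asymp n^{-\min\{\alpha,\beta\}}+(L/n)^\beta .$$

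Bounds based on $V$ become vacuous here as $T$ grows, while the optimal rate does not change. For a rich class, with $\alpha<\beta$, and fixed confidence, the rate equals the on-policy rate $n^{-\alpha}$.

## 5 ANALYSIS

Three examples explain where Theorem 3.1 has to depart from (1).

### 5.1 The Role of the Horizon

The main text of [23] does not specify $n$ or $\mathcal Q$. We read $n$ as the number of sessions and $\mathcal Q$ as a logarithmic covering term of the kind used in [20]. Under this reading (1) is false for long sessions.

Take $\pi=\pi_b$, $c=1$, $T=n$, and one model. Let its loss be constant within each session, equal to $-1$ or $0$ with equal probability. By the central limit theorem, $\ell-\hat\ell^c>H/(2\sqrt n)$ with probability at least $0.15$ for large $n$. The slack in (1) is $\sqrt{18\mathcal Q}/n+45\mathcal Q/(n-1)$, which is smaller whenever $\mathcal Q=o(\sqrt n)$.

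### 5.2 Influence of the Clipping Rule

Clipping every step at the same level treats a large early weight and a heavily discounted late weight alike. No choice of that level repairs the resulting loss.

**Proposition 5.1.** *For every sufficiently large cube $n$ and $\zeta=1/n$, there is an instance with $T=2$ and one model for which $\mathcal E\le C\sqrt{\log n/n}$, but, for every deterministic $c$,*

$$\Pr\big[|\hat\ell^c-\ell|\ge Hn^{-1/3}/4\big]>\zeta .$$

### 5.3 The Necessity of Weighted Capacity

By Theorem 3.1 with $\pi=\pi_b$, the numbers $R_m$ determine the optimal on-policy width at every sample size and confidence. They do not determine the optimal off-policy width, even together with the entire law of the weights.

**Proposition 5.2.** *There are two normalized classes, both with $R_m\asymp m^{-\beta}$, whose optimal widths in the long-session instance at $\zeta=1/100$ are of order*

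$$n^{-\beta}(\log n)^{1-\beta}\qquad\text{and}\qquad n^{-\beta}\log n .$$

## 6 RELATED WORK

*Uniform bounds for importance weighting* are the closest earlier results. The bound (1) has the form of the counterfactual risk bound of Swaminathan and Joachims [20]. Cortes, Mansour and Mohri [8] and Cortes, Greenberg and Mohri [7] treat unbounded weights through moments and growth functions. Harding, Singh and Kandasamy [10] give an effective-sample-size bound for classes of finite pseudo-dimension. For classes with a finite uniform entropy integral, a bound in expectation with no logarithm already follows from standard maximal inequalities [21]. Theorem 3.1 needs no such condition on the class or the weights, and it has a matching lower bound for each class and each weight process. Pessimistic estimators [9, 19] address uniformity over policies, which we treat only by a union bound.

For the *estimation of one integral*, Chatterjee and Diaconis [6] and Block and Shetty [3] describe the sample size through the tail of the density ratio. Ma et al. [16] obtain the minimax rate for each policy pair in multi-armed bandits. Our confidence term $K_a(L)$ is a quantity of the same kind. Hiding random labels in a rich context space is a standard lower-bound device, used for off-policy evaluation in [22]. Clipping at an order statistic was suggested in [4], and adaptive winsorization is studied in [18]. We compare the random threshold with a population quantile as in the analysis of the trimmed mean [15].

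Lemma 3.2 draws on *Banach space geometry*. Its special case with equal weights on the right is essentially Pisier's observation, recorded in [12], that type 2 can be tested on vectors of equal norm. Our proof combines his idea of repeating a vector with Holmstedt's formula [11] and the head and tail decomposition of interpolation theory; see [5] and its references. The lower bound also uses Montgomery-Smith's estimate for Rademacher sums [17].

## 7 CONCLUSION

We determined, up to an absolute constant, the optimal uniform error bound for world models evaluated from logged sessions. It depends on the log only through the sample size and the law of the total discounted weight, and on the class only through its weighted capacity. Clipping whole sessions at an order statistic attains it. The constants have not been optimized, and an equally sharp bound that is also uniform over an infinite policy class is left open.

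## APPENDIX

### A Tools

Write $\|\cdot\|$ for the supremum norm over $\Theta$. Let $\mathcal U$ be the set of vectors $(g_\theta(z)-g_\theta(z'))_{\theta\in\Theta}$. Then $0\in\mathcal U$ and

$$\Psi(x)=\sup_{u_k\in\mathcal U}\mathbb E\Big\|\sum_k\varepsilon_kx_ku_k\Big\|\le\|x\|_1 .$$

The expectation is convex and even in each $x_k$, hence nondecreasing in $|x_k|$. We call this *contraction*. Both $\Psi$ and $x\mapsto K_x(d)$ are *symmetric*: they are seminorms invariant under permutations and sign changes. In particular they are monotone in each $|x_k|$. Also,

$$K_x(d)\le K_x(\lambda d)\le\sqrt\lambda\,K_x(d)\qquad(\lambda\ge1).\tag{9}$$

We use the following published results.

**(F1)** [13] In any normed space, $\mathbb E\|\sum\varepsilon_kv_k\|^2\le2(\mathbb E\|\sum\varepsilon_kv_k\|)^2$. In particular $\mathbb E|\sum\varepsilon_kx_k|\ge\|x\|_2/\sqrt2$, so a normalized class has $\Psi(x)\ge\|x\|_2/\sqrt2$.

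**(F2)** [2, Chapters II and IV] Let $x,y$ be nonnegative and nonincreasing, with $\sum_{k\le d}x_k\le\sum_{k\le d}y_k$ for all $d$. Then every symmetric seminorm of $x$ is at most that of $y$.

**(F3)** [17] There is an absolute $C_0\ge1$ such that, for all $x$ and $d>0$,
$$\Pr\Big[\sum\varepsilon_kx_k\ge K_x(d)/C_0\Big]\ge e^{-C_0d}/C_0 .$$

**(F4)** [1, Theorem 2.1, with $\alpha=1$ and $\alpha=1/2$] Let functions $X_\theta$ take values in $[0,c]$ and have variances at most $\sigma^2$. For an i.i.d. sample with empirical mean $\mathbb E_n$, put $\mathrm{Rad}=\mathbb E_\varepsilon\sup_\theta n^{-1}\sum_k\varepsilon_kX_\theta^{(k)}$. For $\lambda>0$ and either fixed sign, $\sup_\theta\pm(\mathbb E_n-\mathbb E)X_\theta$ is at most

$$4\,\mathbb E\,\mathrm{Rad}+\sigma\sqrt{2\lambda/n}+\frac{4c\lambda}{3n}\quad\text{with probability at least }1-e^{-\lambda},$$

$$6\,\mathrm{Rad}+\sigma\sqrt{2\lambda/n}+\frac{16c\lambda}{3n}\quad\text{with probability at least }1-2e^{-\lambda}.$$

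**(F5)** [21, Corollary 2.2.8 and Theorem 2.6.4] For a binary class of VC dimension $d_0\ge1$ and any points $z_k$, we have $\mathbb E\sup_\theta|\sum\varepsilon_kx_kg_\theta(z_k)|\le C\sqrt{d_0}\,\|x\|_2$.

For a nonnegative nonincreasing $x$ and an integer $d\ge1$, put

$$\mathrm{hd}_x(d)=\sum_{k\le d}x_k,\qquad\mathrm{tl}_x(d)=\Big(d\sum_{k\ge d}x_k^2\Big)^{1/2}.$$

Part (a) below is a form of Holmstedt's formula [11].

**Lemma A.1.** *Let $d\ge1$ be an integer.*

*(a) $\max\{\mathrm{hd}_x(d),\mathrm{tl}_x(d)\}\le K_x(d)\le\mathrm{hd}_x(d)+\mathrm{tl}_x(d)$.*

*(b) $K_{\mathbf 1_m/m}(d)=\min\{1,\sqrt{d/m}\}$.*

*(c) If $W=W'+W''$ with $W',W''\ge0$, then $K_a(d)\le\mathbb EW'+\sqrt{d\,\mathbb E(W'')^2/n}$. For $W''=\min\{W,q(d/n)\}$, the right side is at most $3K_a(d)$.*

*Proof.* (a) Splitting $x$ after coordinate $d$ gives the upper bound. For the lower bounds, let $x=x'+x''$. Cauchy–Schwarz gives $\mathrm{hd}_x(d)\le\|x'\|_1+\sqrt d\|x''\|_2$. After deleting the $d-1$ largest coordinates of $|x'|$, the others are at most $\|x'\|_1/d$, so their Euclidean norm is at most $\|x'\|_1/\sqrt d$. Deleting the same coordinates of $x$ shows that $\mathrm{tl}_x(d)\le\|x'\|_1+\sqrt d\|x''\|_2$.

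(b) The two trivial decompositions give the upper bound. For the lower bound, take the inner product with $\min\{1,\sqrt{d/m}\}\mathbf 1_m$, whose supremum norm is at most $1$ and whose Euclidean norm is at most $\sqrt d$.

(c) Enlarge the probability space so that $W=q(U)$ with $U$ uniform. Then $a_k=\mathbb E[W;(k-1)/n<U\le k/n]$. Split this expectation according to $W'+W''$ and apply Cauchy–Schwarz to the second part. This proves the first claim.

For the stated choice of $W''$, we have $\mathbb EW'\le\mathrm{hd}_a(d)$. Since $q(k/n)/n\le a_k$, we also have $\mathbb E(W'')^2/n\le da_d^2+\sum_{k\ge d}a_k^2$. The right side is thus at most $2\,\mathrm{hd}_a(d)+\mathrm{tl}_a(d)\le3K_a(d)$. ∎

**Lemma A.2.** *Let $v_t\ge0$ be functions of a session. Put $X_\theta=\sum_tp_tv_tg_\theta(z_t)$, $\bar v=\sum_tp_tv_t$ and $x_k=\bar v^{(k)}/n$. Then $\mathrm{Rad}\le\Psi(x)+\|x\|_2/2$.*

*Proof.* Fix $z_*\in\mathcal Z$. We can write $X_\theta^{(k)}/n=x_k(\bar u_k(\theta)+g_\theta(z_*))$ with $\bar u_k$ in the convex hull of $\mathcal U$. By convexity in each $\bar u_k$, we have $\mathbb E\|\sum\varepsilon_kx_k\bar u_k\|\le\Psi(x)$. Since $g_\theta(z_*)\in[0,1]$, the remaining part contributes at most $\mathbb E(\sum\varepsilon_kx_k)_+\le\|x\|_2/2$. ∎

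### B Proof of Lemma 3.2

Take $x,y$ nonnegative, nonincreasing and of common length $N$, and put $b=2y$. By Lemma A.1(a),

$$\mathrm{hd}_x(d)+\mathrm{tl}_x(d)\le2K_x(d)\le K_b(d)\le\mathrm{hd}_b(d)+\mathrm{tl}_b(d).$$

Let $S=\{d\le N:\mathrm{hd}_x(d)\le\mathrm{hd}_b(d)\}$. It follows that

$$\sum_{k\ge d}x_k^2\le\sum_{k\ge d}b_k^2\qquad\text{for }d\notin S.\tag{10}$$

*Coordinates in $S$.* Set $\tilde x_k=x_{d(k)}$, where $d(k)$ is the first element of $S$ at or after $k$. Set $\tilde x_k=0$ if there is none. Then $\tilde x$ is nonincreasing and $x\mathbf 1_S\le\tilde x\le x$.

The partial sums of $\tilde x$ are at most those of $b$ at the points of $S\cup\{0\}$. They are affine between consecutive such points and constant after the last one. The partial sums of $b$ are concave and nondecreasing, so they dominate everywhere. By (F2),

$$\Psi(x\mathbf 1_S)\le\Psi(\tilde x)\le\Psi(b).\tag{11}$$

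*Coordinates outside $S$.* Let $v=x-x\mathbf 1_S$. For $k\le N+1$, put $X_k=\sum_{j\ge k}v_j^2$ and $Y_k=\sum_{j\ge k}b_j^2$. We have $X_k\le Y_k$: either $X_k=0$, or (10) applies at the first $d\ge k$ outside $S$.

Define the disjoint groups $\Gamma_k=\{j:X_{k+1}<Y_j\le X_k\}$, and let $e_k=(\sum_{j\in\Gamma_k}b_j^2)^{1/2}$. For $s\ge0$ put

$$F(s)=\sum_{j:\,Y_j\le s}b_j^2=\max\{Y_j:Y_j\le s\}.$$

Consecutive gaps in $Y_k\ge Y_{k+1}\ge\dots\ge Y_{N+1}=0$ are at most $b_k^2$, and $0\le X_k\le Y_k$. Hence $F(X_k)\ge X_k-b_k^2$. Since $F(X_{k+1})\le X_{k+1}$,

$$e_k^2=F(X_k)-F(X_{k+1})\ge v_k^2-b_k^2 .$$

Therefore $v\le b+e$ coordinatewise.

It remains to bound $\Psi(e)$. Given $u_1,\dots,u_N\in\mathcal U$, assign $u_k$ to every index in $\Gamma_k$, and $0$ to all other indices. The sums $\xi_k=\sum_{j\in\Gamma_k}\varepsilon_jb_j$ are independent and symmetric. They therefore have the joint law of $(\varepsilon_k'|\xi_k|)$ with fresh signs $\varepsilon_k'$. By Jensen's inequality, (F1) and contraction,

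$$\Psi(b)\ge\mathbb E\Big\|\sum_k\xi_ku_k\Big\|\ge\mathbb E\Big\|\sum_k\varepsilon_k'\,(\mathbb E|\xi_k|)\,u_k\Big\|\ge\frac1{\sqrt2}\,\mathbb E\Big\|\sum_k\varepsilon_k'e_ku_k\Big\| .$$

So $\Psi(e)\le\sqrt2\,\Psi(b)$. With (11), this gives $\Psi(x)\le(2+\sqrt2)\Psi(b)\le7\Psi(y)$. ∎

### C Proof of Theorem 3.1(i)

Write $\mu=-\ell/H$ and $\eta=\sqrt L\|\hat a\|_2$. For $c\ge0$ put

$$\hat\mu_c(\theta)=\mathbb E_n\Big[\min\{1,c/W\}\sum_tp_t\omega_tg_\theta(z_t)\Big],$$

so that $\tilde\ell=-H\hat\mu_{\hat c}$. The first $L$ entries of $\hat a$ equal $\hat c/n$, so $L\hat c/n\le\eta$.

*Step 1: order statistics.* Realize $W^{(k)}=q(U_k)$ with independent uniform variables $U_k$, sorted as $U_{(1)}\le\dots\le U_{(n)}$. A union bound and the Chernoff bound give, respectively,

$$\Pr\Big[U_{(j)}\le\frac j{8n}\Big]\le\binom nj\Big(\frac j{8n}\Big)^j\le e^{-j},\qquad
\Pr\Big[U_{(j)}>\frac{4j}n\Big]\le e^{-9j/8}.$$

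Hence, with probability at least $1-4e^{-L}$,

$$\frac j{8n}<U_{(j)}\le\frac{4j}n\qquad\text{for all }L\le j\le n.\tag{12}$$

Let $c_0=q(4L/n)$ and $\sigma^2=\mathbb E\min\{W,c_0\}^2$. Both are deterministic. The event (12) has three consequences.

First, $c_0\le\hat c$. Also, $W_{(j)}>c_0$ requires $U_{(j)}<4L/n$, and therefore $j<32L$. So for all $\theta$,

$$0\le\hat\mu_{\hat c}(\theta)-\hat\mu_{c_0}(\theta)\le32L\hat c/n\le32\eta.\tag{13}$$

Second, for $j=\lceil k/8\rceil$ we have $4\max\{j,L\}\le\max\{k-1,4L\}$. Since $\hat a_j=W_{(\max\{j,L\})}/n\ge q(4\max\{j,L\}/n)/n$,

$$\frac{\sigma^2}n\le\sum_{k=1}^n\Big(\frac{q(\max\{k-1,4L\}/n)}n\Big)^2\le\sum_{k=1}^n\hat a_{\lceil k/8\rceil}^2\le8\|\hat a\|_2^2.\tag{14}$$

Third, $\max\{j,L\}/8\ge\lceil j/16\rceil$, so $\hat a_j\le q(\lceil j/16\rceil/n)/n\le a_{\lceil j/16\rceil}$. Thus $\hat a$ is dominated by a sum of 16 rearranged copies of $a$. By symmetry and Lemma A.1(a),

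$$\Psi(\hat a)\le16\Psi(a),\qquad\eta\le\mathrm{hd}_{\hat a}(L)+\mathrm{tl}_{\hat a}(L)\le2K_{\hat a}(L)\le32K_a(L).\tag{15}$$

*Step 2: deviation at the deterministic level.* Take $v_t=\omega_t\min\{1,c_0/W\}$ in Lemma A.2. Then $0\le X_\theta\le\bar v=\min\{W,c_0\}$. Apply the second bound in (F4) with $\lambda=L$ and both signs. These two bounds and (12) hold together with probability at least $1-8e^{-L}\ge1-\zeta$.

On that event, the sorted vector $x$ of Lemma A.2 is at most $\hat a$. Using (14), $c_0L/n\le\eta$ and $L\ge9$, we obtain

$$\|\hat\mu_{c_0}-\mathbb E\hat\mu_{c_0}\|\le6\Psi(\hat a)+3\|\hat a\|_2+4\eta+\tfrac{16}3\eta\le6\Psi(\hat a)+11\eta.\tag{16}$$

*Step 3: bias.* Since $0\le g_\theta\le1$,

$$0\le\mu(\theta)-\mathbb E\hat\mu_{c_0}(\theta)\le\mathbb E(W-c_0)_+\le\mathrm{hd}_a(4L)\le2K_a(L).\tag{17}$$

Combining (13), (16) and (17) gives, for all $\theta$,

$$-6\Psi(\hat a)-11\eta-2K_a(L)\ \le\ \frac{\ell(\theta)-\tilde\ell(\theta)}H\ \le\ 6\Psi(\hat a)+43\eta .$$

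The right inequality says that $\ell\le\mathcal B$. The other claims follow from (15). ∎

### D Proof of Theorem 3.1(ii)

We divide steps into cells that the log is likely to miss, show that the cell masses dominate $a$ in $K$-functional, and label the cells at random.

*Step 1: stopping times.* Write $J=(J_1,J_2)$ and $\mathcal F_t=\sigma(J,s_t,i_t)$. The expected remaining weight is

$$Y_t=\mathbb E\Big[\sum_{j\ge t}p_j\omega_j\,\Big|\,\mathcal F_t\Big]=\omega_t\sum_{j\ge t}p_j .$$

For $c>0$, let $\tau(c)$ be the first $t$ with $Y_t>(1+J_1)c$, or $T$ if there is none. Conditioning on $\mathcal F_t$ on each event $\{\tau(c)=t\}$ gives

$$A(c):=\mathbb E\sum_{t\ge\tau(c)}p_t\omega_t=\mathbb E[Y_{\tau(c)};\tau(c)<T]\ge c\Pr[\tau(c)<T].\tag{18}$$

We also have $A(c)=\sum_tp_t\,\mathbb E[\omega_t;\max_{j\le t}Y_j>(1+J_1)c]$. Since $J_1$ is atomless and independent of $(Y_t)$, the function $A$ is continuous and nonincreasing. Its limit at $\infty$ is $0$. Its limit at $0$ is $1$, because $\omega_t>0$ implies $Y_t>0$.

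Choose $0<c_1<c_2<\cdots$ with $A(c_r)=2^{-r}$. Put $\tau_r=\tau(c_r)$ and $\tau_0=0$. By (18), $\Pr[\tau_r<T]\le h_r:=2^{-r}/c_r$ for $r\ge1$, and $h_r\to0$.

*Step 2: cells.* Let $r_*$ be the first $r\ge1$ with $2nh_r\le1$. For $1\le r<r_*$, call the steps $\tau_r\le t<\tau_{r+1}$ *band $r$*. Divide this band into $N_r=\lceil2nh_r\rceil\le4nh_r$ cells, according to which of $N_r$ equal intervals contains $J_2$. The steps $t\ge\tau_{r_*}$ form one last cell.

The cells are disjoint, and membership of step $t$ in a cell is $\mathcal F_t$-measurable. A logged session visits any given cell with probability at most $1/(2n)$. Define the masses

$$b_k=\mathbb E\sum_tp_t\omega_t\mathbf 1\{\text{step }t\text{ lies in cell }k\}.$$

The last cell has mass $2^{-r_*}$. Each cell of band $r$ has mass

$$\nu_r=2^{-r-1}/N_r\ge c_r/(8n).\tag{19}$$

*Step 3: comparison with $a$.* For $0\le m<r_*$, let $W''=\sum_{t<\tau_m}p_t\omega_t$. Then $\mathbb E(W-W'')=2^{-m}$. The steps $\tau_{r-1}\le t<\tau_r$ have total mass $2^{-r}$ and satisfy $Y_t\le2c_r$. Expanding the square, conditioning on $\mathcal F_t$, and using (19), we get

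$$\mathbb E(W'')^2\le2\,\mathbb E\sum_{t<\tau_m}p_t\omega_tY_t\le4\sum_{r=1}^mc_r2^{-r}\le64n\sum_{r=1}^mN_r\nu_r^2 .$$

By Lemma A.1(c), for integers $d\ge1$,

$$K_a(d)\le2^{-m}+8\Big(d\sum_{r=1}^mN_r\nu_r^2\Big)^{1/2}.\tag{20}$$

Take any decomposition $b=b'+b''$. Let $m+1$ be the first band on which the $\ell_1$-norm of $b'$ is at least half the band's mass. If there is none, let $m+1=r_*$.

On each band $r\le m$, the vector $b''$ has $\ell_1$-norm at least $N_r\nu_r/2$, hence squared Euclidean norm at least $N_r\nu_r^2/4$. The second term of (20) is therefore at most $16\sqrt d\|b''\|_2$.

If $m+1<r_*$, then $\|b'\|_1\ge2^{-m-3}$, so $2^{-m}\le8\|b'\|_1$. Otherwise $2^{-m}$ is twice the mass of the last cell, and so is at most $2(\|b'\|_1+\|b''\|_2)$. Taking the infimum over decompositions and applying Lemma 3.2 yields

$$K_a(d)\le18K_b(d)\ \text{ for all integers }d\ge1,\qquad\Psi(a)\le126\,\Psi(b).\tag{21}$$

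*Step 4: random labels.* For each cell $k$, choose records $z_k^+,z_k^-$ with difference vector $u_k\in\mathcal U$. Draw independent signs $\varepsilon_k$. Give all steps in cell $k$ the record $z_k^{\varepsilon_k}$, and give steps outside the cells a fixed record. This is a labelling by Step 2. Under it,

$$-\ell/H=\mu_0+\tfrac12\sum_k\varepsilon_kb_ku_k ,$$

where $\mu_0$ does not depend on the signs.

Let $I$ be the set of cells visited by no logged session. It is independent of the signs, and $\Pr[k\in I]\ge1/2$ for each $k$. Flipping all signs in $I$ preserves the joint law of signs and sessions and leaves the data unchanged. It moves $\ell/H$ by a vector of norm

$$Z=\Big\|\sum_{k\in I}\varepsilon_kb_ku_k\Big\| .$$

Suppose a procedure satisfies (2) with width $w$. If its output is correct both before and after the flip, then $Z\le w$. Hence

$$\Pr[Z>w]\le2\zeta.\tag{22}$$

*Step 5: the capacity term.* Let $\Lambda=\mathbb E\|\sum_k\varepsilon_kb_ku_k\|$, and assume $\Lambda>0$. Jensen's inequality over $I$ and contraction give $\mathbb EZ\ge\Lambda/2$. Jensen's inequality over the signs outside $I$, followed by (F1), gives $\mathbb EZ^2\le2\Lambda^2$. By the Paley–Zygmund inequality,

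$$\Pr[Z\ge\Lambda/4]\ge\frac14\cdot\frac{\Lambda^2/4}{2\Lambda^2}=\frac1{32}>2\zeta .$$

So $w\ge\Lambda/4$. Taking the supremum over the $u_k$ and using (21) gives $w\ge\Psi(a)/504$.

*Step 6: the confidence term.* By normalization, we may take all $u_k$ equal to one vector of norm at least $1/2$. Then $Z\ge\frac12|\sum_{k\in I}\varepsilon_kb_k|$.

Put $d=L/(2C_0)$. The variable $K_{b\mathbf 1_I}(d)$ lies in $[0,K_b(d)]$. By Jensen's inequality and monotonicity, its mean is at least $K_b(d)/2$. It is therefore at least $K_b(d)/4$ with probability at least $1/3$. Applying (F3) conditionally on $I$ gives

$$\Pr\big[Z\ge K_b(d)/(8C_0)\big]\ge e^{-L/2}/(3C_0).$$

Since $\zeta\le82e^{-L}$, this exceeds $2\zeta$ once $L\ge L_0$, for an absolute constant $L_0$. In that case (22), (9) and (21) give $w\ge K_a(L)/C$.

If $L<L_0$, then (F1) gives $K_a(L)\le\sqrt{L_0}\|a\|_2\le\sqrt{2L_0}\,\Psi(a)$, and Step 5 applies. In both cases $w\ge\mathcal E/C$. ∎

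### E Proofs for Section 4

**Corollary 4.1.** By Lemma A.1(b), every vector $x$ satisfies

$$K_x(d)\le\min\{\|x\|_1,\sqrt d\|x\|_2\}\le\max\{\|x\|_1,\sqrt m\|x\|_2\}\,K_{\mathbf 1_m/m}(d).$$

Lemma 3.2 gives

$$\Psi(x)\le7R_m\max\{\|x\|_1,\sqrt m\|x\|_2\}.\tag{23}$$

(a) Take $v_t=\min\{\omega_t,c\}$ in Lemma A.2. Then $\bar v\le\min\{W,c\}$, so $\mathbb E\bar v\le1$ and $\mathbb E\bar v^2\le V_c$. With $m=\lfloor n/V_c\rfloor$, both $\mathbb E\|x\|_1$ and $\sqrt m\,\mathbb E\|x\|_2$ are at most $1$. Hence

$$\mathbb E\,\mathrm{Rad}\le14R_m+\tfrac12\sqrt{V_c/n}.$$

Since $\mathbb EX_\theta\le-\ell(\theta)/H$, we have $\ell(\theta)-\hat\ell^c(\theta)\le H(\mathbb E_n-\mathbb E)X_\theta$. Apply the first bound in (F4) with $\lambda=\log(1/\zeta)\ge4$, and note that $2+\sqrt{2\lambda}\le3\sqrt\lambda$.

(b) Let $m=\lfloor n/V\rfloor$. By (23), $\Psi(a)\le7R_m$. Also $K_a(L)\le\min\{1,\sqrt{VL/n}\}$.

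For the converse, let $\pi$ first recommend an item whose logging probability is $1/V$, and let the policies agree afterwards. Then $\omega_t=W$ equals $V$ with probability $1/V$ and is zero otherwise. The first $m$ entries of $a$ equal $V/n\ge1/(2m)$. Hence $\mathcal E\ge\frac12(R_m+\min\{1,\sqrt{VL/n}\})$. Theorem 3.1 completes the proof. ∎

**Corollary 4.2.** For one model, $\Psi(a)\le\|a\|_2=K_a(1)$, so $w^*\asymp K_a(L)$. As $\zeta$ varies, $L$ takes every integer value from $9$ on. With (9), the hypothesis therefore gives $K_{a^1}(d)\le C\lambda K_{a^2}(d)$ for all integers $d\ge1$, where $a^1,a^2$ are the two coverage vectors. Now apply Lemma 3.2 and Theorem 3.1. ∎

**Corollary 4.3.** By (9), $K_a(d)\ge K_a(k)\min\{1,\sqrt{d/k}\}$. Lemmas A.1(b) and 3.2 give the lower bound in (8). For the upper bound, split $a$ into the index blocks $[k,2k)$ with $k$ dyadic. Each contributes at most $ka_kR_k\le K_a(k)R_k$.

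For a VC class with $d_0\ge1$, (F5) and $\Psi(x)\le\|x\|_1$ give $\Psi(a)\le CK_a(d_0)$. If $d_0\ge2$, pairing shattered points shows that $R_{\lfloor d_0/2\rfloor}=1$, so (8) and (9) give $\Psi(a)\ge K_a(d_0)/C$. If $d_0\le1$, then $\Psi(a)\le CK_a(L)$. In all cases (9) gives $\mathcal E\asymp K_a(d_0+L)$. ∎

**Corollary 4.4.** Let $\tau$ count the initial steps on which the logged item agrees with $\pi$. Then $\omega_t=M^{t+1}\mathbf 1\{t<\tau\}$, and $\Pr[\tau\ge j]=M^{-j}$ for $j\le T$. Hence $V=\sum_tp_tM^{t+1}\asymp M^{(1-\beta)T}$.

Also $W\asymp M^{(1-\beta)\tau}$ when $\tau\ge1$, and $W=0$ otherwise. So $q(u)\asymp\max\{u,M^{-T}\}^{\beta-1}$ on $(0,1/M)$, and $q$ vanishes afterwards. As $M^{-T}\le1/n$,

$$a_k=O(n^{-\beta}k^{\beta-1})\ \text{ for all }k,\qquad a_k\asymp n^{-\beta}k^{\beta-1}\ \text{ for }k\le n/M.\tag{24}$$

Since $\beta<1/2$, Lemma A.1(a) gives $K_a(d)\asymp(d/n)^\beta$ for $1\le d\le n$. The terms in (8) are of order $n^{-\beta}k^{\beta-\alpha}$. For $\alpha\ne\beta$, both their maximum and their dyadic sum are of order $n^{-\min\{\alpha,\beta\}}$. ∎

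### F Proofs for Section 5

**Proposition 5.1.** Let $n=k^3$ and $\gamma=1/(k-1)$, so that $p_1=1/k$. At step $0$ there are two items. The *rare* one has probability $k^{-4}$ under $\pi_b$ and $k^{-2}$ under $\pi$. After the rare item the policies agree. After the other item, $\pi$ is deterministic and $\pi_b$ is uniform over $k^2$ items.

Then $\mathbb EW^2\le1+2(1+1)=5$, so $\mathcal E\le2K_a(L)\le2\sqrt{5L/n}$.

Let every record that occurs have loss $-1$, so that $-\ell/H=1$. The estimate $-\hat\ell^c/H$ is nondecreasing in $c$. Consider $c_*=k^2/2$. The contribution of a non-rare session has mean $1-1/(2k)+O(k^{-2})$ and variance at most $1/4$. A rare session adds $c_*/n=1/(2k)$ to the average. By Chebyshev's inequality, given that there are $j\in\{0,2\}$ rare sessions,

$$-\hat\ell^{c_*}/H=1+\frac{j-1}{2k}+O_P(k^{-3/2}).$$

The event $j=0$ has probability tending to $1$. The event $j=2$ has probability $(1+o(1))/(2k^2)$, which is of larger order than $\zeta=k^{-3}$. The first event proves the claim for all $c\le c_*$, and the second proves it for all $c\ge c_*$. ∎

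**Proposition 5.2.** Take $\mathcal Z=\mathbb N$, and consider nonnegative, finitely supported, rational-valued functions $g$. Let $\mathcal G_1$ contain those with $\sum_zg(z)^{1/\beta}\le1$. Let $\mathcal G_2$ contain those whose $j$-th largest value is at most $j^{-\beta}$ for every $j$. Both classes are normalized, and $\mathcal G_1\subset\mathcal G_2$. Write $\Psi_1,\Psi_2$ for their weighted capacities, and put $p=1/(1-\beta)\in(1,2)$.

Choose all records in (4) distinct. For each sign pattern, support $g$ on $z_k$ when $\varepsilon_k=1$ and on $z_k'$ otherwise. For nonnegative nonincreasing $x$, this gives

$$\Psi_1(x)\ge\|x\|_p,\qquad\Psi_2(x)\ge\sum_kx_kk^{-\beta}.\tag{25}$$

Let $\delta_z$ be the unit vector at $z$. For arbitrary records,

$$\mathbb E\Big\|\sum_k\varepsilon_kx_k\delta_{z_k}\Big\|_p^p\le\sum_z\Big(\sum_{k:z_k=z}x_k^2\Big)^{p/2}\le\|x\|_p^p .$$

By Hölder's inequality, $\Psi_1(x)\le2\|x\|_p$.

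Next, $v=\sum_{k\le m}\varepsilon_k(\delta_{z_k}-\delta_{z_k'})$ satisfies $\|v\|_1\le2m$ and $\mathbb E\|v\|_2\le\sqrt{2m}$. Splitting $g\in\mathcal G_2$ after its $m$ largest values gives

$$|\langle g,v\rangle|\le\Big(\sum_{j\le m}j^{-2\beta}\Big)^{1/2}\|v\|_2+m^{-\beta}\|v\|_1 .$$

Hence $R_m=O(m^{-\beta})$ for $\mathcal G_2$. By (25), $R_m\ge m^{-\beta}$ for $\mathcal G_1$. So both classes have $R_m\asymp m^{-\beta}$.

Finally, (24) gives $\Psi_1(a)\asymp\|a\|_p\asymp n^{-\beta}(\log n)^{1-\beta}$. Together with (25) and the upper bound in (8), it also gives $\Psi_2(a)\asymp n^{-\beta}\log n$. Since $K_a(L)=O(n^{-\beta})$ at $\zeta=1/100$, Theorem 3.1 completes the proof. ∎
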